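\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\RQ}{R_{\mathrm Q}}
\newcommand{\RS}{R_{\mathrm S}}
\newcommand{\RU}{R_{\mathrm U}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\QMC}{\mathrm{QMC}}

\title{Quantum Bandits and Uniform Noise:\\ Simulations and Tight Separations}
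\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with quantum reward oracles over an arbitrary class of mean reward functions with values in $[1/4,3/4]$.
Earlier work treats particular classes, with algorithms that estimate one mean at a time.
It does not say which classes admit polylogarithmic regret, or whether mean estimation is the only source of quantum advantage.
We answer both questions by a comparison with the \emph{classical} bandit whose rewards have additive uniform noise.
For every class, policies that keep no quantum memory when they change arms have the same minimax regret $\RU$ as this classical bandit, up to logarithmic factors in the horizon $T$.
The minimax regret $\RQ$ of unrestricted quantum policies satisfies $\RU=\widetilde O(1+\RQ\min\{\RQ,\sqrt D,T^{1/3}\})$, where $D$ is the metric entropy of the class and may be infinite.
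Hence a class has polylogarithmic quantum regret if and only if it has polylogarithmic classical regret under uniform noise.
The bound is tight up to logarithmic factors wherever it is below $T$.
In particular, one qubit carried between arms can give a further quadratic reduction in regret over every algorithm built from quantum mean estimation.
A polynomial reduction occurs even for linear bandits.
\end{abstract}

\section{Introduction}

A structured bandit problem consists of a set of arms $\cA$ and a known class $\cF$ of mean reward functions on $\cA$.
An unknown $\mu\in\cF$ is fixed, the learner plays arms $a_1,\dots,a_T$, and its regret is $\Reg(T)=\sum_{t\le T}(\mu^\star-\mu(a_t))$, where $\mu^\star=\sup_a\mu(a)$.
Multi-armed, linear, Lipschitz and kernelized bandits are special cases.
With Gaussian or Bernoulli rewards, two arms already force worst-case regret of order $\sqrt T$.

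Wan et al.~\cite{wan} replaced the reward sample by one call to a unitary that encodes the reward distribution of the chosen arm.
A mean can then be estimated to accuracy $\epsilon$ in $O(1/\epsilon)$ rounds, and the regret of multi-armed and linear bandits becomes polylogarithmic in $T$.
Liu, Li and Lui~\cite{lll} showed that the minimax regret for $K$ arms is $\Theta(K\log(1+T/K))$, and gave a nearly optimal algorithm for linear bandits with polynomially many actions.
For general action sets in $\mathbb R^d$, the optimal dependence on the dimension is now known to be $d^{3/2}$~\cite{lll2,senge}.

Two questions lie behind these results.
The first is which classes have small quantum regret.
Each known answer has its own algorithm and its own quantum lower bound, and classical theory with Gaussian noise does not directly supply either.
The second is whether the oracle is useful for anything besides mean estimation.
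The algorithms in these works are \emph{staged}: they run a quantum procedure on one arm, measure, and retain only classical data.
The model also permits a quantum state to be carried from one arm to the next.
Hu et al.~\cite{hu} asked whether this can reduce regret, and showed that it does not improve the minimax rate for $K$ unrelated arms.

We answer both questions for all classes at once.
Staged quantum policies turn out to be equivalent to classical policies that observe the mean plus \emph{uniform} noise.
General quantum policies can be polynomially better, and we determine the largest possible gain.

\subsection{Our Results}

Let $\RQ$, $\RS$ and $\RU$ be the minimax expected regrets, for a class $\cF$ and horizon $T$, of quantum policies, staged quantum policies, and classical policies under uniform noise.
By definition $\RQ\le\RS$.
Means lie in $[1/4,3/4]$ throughout, as they do in the hard instances of~\cite{lll,lll2}.
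The notation $\widetilde O$ hides universal constants and powers of $\log T$, and nothing that depends on $\cF$ or $\cA$.

\begin{theorem}[Staged policies; informal version of Theorem~\ref{thm:staged}]\label{thm:i-staged}
For every class, $1+\RS$ and $1+\RU$ are within a factor $O(\log^2T)$ of each other.
\end{theorem}

Our main result simulates every quantum policy, whatever memory it keeps.
Let $D$ be the metric entropy of $\cF$ in the supremum norm at scale $1/T$.

\begin{theorem}[General policies; informal version of Theorem~\ref{thm:general}]\label{thm:i-general}
For every class,
\[
 \RU=\widetilde O\Big(1+\RQ\cdot\min\big\{\RQ,\ \sqrt D,\ T^{1/3}\big\}\Big).
\]
\end{theorem}

The first term of the minimum needs no assumption on the size of the class or the number of arms.
Since $\RQ\le\RS$, the two theorems give the following characterization.

\begin{corollary}[Polylogarithmic regret]
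For every class, if one of $\RQ,\RS,\RU$ is polylogarithmic in $T$, then all three are.
If $D$ is polylogarithmic in $T$, then $1+\RQ$, $1+\RS$ and $1+\RU$ agree up to polylogarithmic factors, whatever their growth rate.
\end{corollary}

None of the three terms in Theorem~\ref{thm:i-general} can be improved.

\begin{theorem}[Tightness; informal version of Theorem~\ref{thm:tight}]\label{thm:i-tight}
For all $1\le R\le T$ and $D_0\ge1$, there is a class with $\RQ=\widetilde O(R)$, $D=\widetilde O(D_0)$ and
\[
 \RU=\Omega\big(\min\big\{T,\ R^2,\ R\sqrt{D_0},\ RT^{1/3}\big\}\big).
\]
The quantum policy carries a single qubit between arms.
\end{theorem}

By Theorem~\ref{thm:i-staged}, the same lower bound holds for staged policies, up to logarithms.
Thus quantum memory gives a second quadratic improvement on top of the one from mean estimation, and never more.
A polynomial improvement is possible for linear bandits as well.

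\begin{theorem}[Linear bandits; informal version of Theorem~\ref{thm:linear}]\label{thm:i-linear}
There are linear bandits in dimension $d$, with a finite action set and a known intercept, such that $\RQ=\widetilde O(d)$ and $\RS=\widetilde\Omega(T)$ at horizon $T=d^{15/14}$.
\end{theorem}

On these action sets, no choice of experimental design or single-arm estimator comes close to the optimal regret.
Table~\ref{tab} collects the comparisons.

\begin{table}[t]
\centering
\caption{Minimax regret up to logarithmic factors. The first two rows assume a large horizon, and their uniform-noise entries follow from Theorem~\ref{thm:i-staged}.}
\label{tab}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Class & Quantum & Staged, or uniform noise\\
\midrule
$K$ unrelated arms~\cite{wan,lll} & $K$ & $K$\\
Linear, worst action set~\cite{hikima,lll,lll2} & $d^{3/2}$ & $d^{3/2}$\\
\midrule
Every class (Theorem~\ref{thm:i-general}) & $R\ge1$ & $\le R\min\{R,\sqrt D,T^{1/3}\}$\\
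Theorem~\ref{thm:i-tight} with $R=\sqrt{D_0}=T^{1/3}$ & $T^{1/3}$ & $T^{2/3}$\\
Linear, Theorem~\ref{thm:i-linear} & $\le d$ & $d^{15/14}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

An observation with uniform noise is equivalent to a random threshold $U$ together with the bit $\one\{U\le\mu(a)\}$.
After $r$ observations, the mean is confined to an interval of length about $1/r$.
This is the rate of quantum mean estimation.

\paragraph{Staged policies.}
A quantum learner can compare a mean with a random threshold using polylogarithmically many queries on average, so it can run any uniform-noise policy.
For the converse, we couple the outcomes of a stage for all values of the mean.
The classical learner samples until every mean in its interval gives the same outcome.
This simulation is exact, so errors do not accumulate over the stages.

\paragraph{General policies.}
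We take each oracle to be a rotation and split it into $m$ smaller rotations.
The simulator guesses the mean of the arm, makes one observation, and corrects the guessed rotation only if the observation contradicts the guess.
The correction makes the small rotation unbiased as an operator.
We show that each contradiction costs a factor $1+O(1/m^2)$ in the probability of reproducing the quantum transcript, and that the other rounds cost nothing.
Simulation therefore reduces to online prediction with a mistake bound.

The key point is that a policy with small regret is easy to predict.
The constant guess $\mu^\star$ is contradicted with probability proportional to the gap of the arm played.
A policy with regret $R$ thus causes $O(mR)$ contradictions, however many queries it makes, and $m\approx R$ suffices.
Two other prediction rules give $m\approx\sqrt D$ and $m\approx T^{1/3}$.
The simulation succeeds with constant probability, and we turn this into an expected regret bound by running several copies and discarding those that visibly underperform.

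\paragraph{Separations.}
A single qubit can collect a phase from each of $n$ arms in turn.
This estimates the sum of their means with a factor $\sqrt n$ fewer queries than separate estimation.
In our classes, the signs of several such sums identify the best arm.
The lower bounds are entirely classical, and Theorem~\ref{thm:i-staged} transfers them to all staged policies.

\subsection{Related Work}

\paragraph{Quantum bandits.}
The algorithms of~\cite{wan,hikima,yi,lll,lll2,hu} are staged.
The lower bounds of~\cite{lll,hu} use the polynomial method, and that of~\cite{lll2} uses Fisher information.
They allow quantum memory and show that staged policies are nearly optimal on particular classes.
To our knowledge, neither a general comparison nor a polynomial separation was known in this model.
Querying arms in superposition gives other speedups~\cite{wang}, but is not allowed here.

\paragraph{Irregular noise.}
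The $1/r$ rate for densities with jumps is classical~\cite{ih}, and Cowan and Katehakis~\cite{ck} study multi-armed bandits with uniform rewards.
Lumbreras and Tomamichel~\cite{lt} obtain polylogarithmic regret for classical linear bandits whose noise vanishes near the optimum.
Our noise has the same law at every arm.

\paragraph{Simulation and sensing.}
Replacing an evolution by small random rotations is the idea of qDRIFT~\cite{campbell}, and unbiased weighted rotations appear in~\cite{wbc}.
Charging a weak query according to its strength comes from the fractional query model~\cite{cgmsy}.
We combine these ideas with the weighted majority algorithm~\cite{lw}, so that the slowdown is governed by regret.
Our coupling for a single stage is a multiscale form of correlated sampling with exponential clocks~\cite{kt,bns}.
The $\sqrt n$ advantage for a sum of phases is known from quantum sensor networks~\cite{eldredge,proctor}, and addressing an arm by the answers to several hard problems follows the cheat sheet construction~\cite{abk}.

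\section{Preliminaries}

\paragraph{Notation.}
Let $I=[1/4,3/4]$ and $T\ge2$.
Logarithms are natural by default, and $C,c>0$ denote universal constants that may change from line to line.
A class is a nonempty set $\cF$ of functions $\cA\to I$.
If $\cA$ is uncountable, all functions and policies are assumed measurable.
The gap of an arm is $\Delta(a)=\mu^\star-\mu(a)$.
We set $D=1+\log|\cG|$, where $\cG\subseteq I^{\cA}$ is a smallest set that approximates every $\mu\in\cF$ to within $1/T$ at all arms.
If there is no such finite set, $D=\infty$.

\paragraph{Quantum policies.}
We use the model of~\cite{wan,lll}.
Arm $a$ has a unitary oracle with
\[
 \cO_a|0\rangle=\sum_{\omega}\sqrt{P_a(\omega)}\,|\omega\rangle|y_a(\omega)\rangle,
 \qquad y_a(\omega)\in[0,1],\qquad \sum_\omega P_a(\omega)y_a(\omega)=\mu(a).
\]
A policy has a private random seed and a finite-dimensional quantum memory that contains the oracle registers.
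Before each round and after the last one, it applies a quantum instrument with finitely many outcomes.
The seed and the outcomes so far form the \emph{transcript}.
The transcript determines the next instrument, the arm $a_t$, and whether round $t$ applies $\cO_{a_t}$ or $\cO_{a_t}^\dagger$.
A round without a query is treated as a query on a scratch register.

A policy is \emph{staged} if its rounds are divided into consecutive stages, each of which plays a single arm and starts with a fresh quantum memory.
The transcript is kept, and the length of a stage may depend on measurements made during that stage.
We write $\RQ(\cF,T)$ for the infimum, over policies, of the supremum of $\E[\Reg(T)]$ over $\mu\in\cF$ and all oracles with these means.
Restricting to staged policies defines $\RS(\cF,T)$.

\paragraph{Uniform noise.}
A classical learner playing $a_t$ observes $Y_t=\mu(a_t)+\xi_t\in[0,1]$, where the $\xi_t$ are independent and uniform on $[-1/4,1/4]$.
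The minimax expected regret of randomized policies is $\RU(\cF,T)$.
Put $(U_t,\chi_t)=(Y_t-1/4,1)$ if $Y_t>1/2$, and $(U_t,\chi_t)=(Y_t+1/4,0)$ otherwise.
This map is invertible, and almost surely
\begin{equation}\label{eq:threshold}
 \chi_t=\one\{U_t\le\mu(a_t)\},\qquad\text{with $U_t$ uniform on $I$ and independent of $a_t$ and the past.}
\end{equation}
We always use this form, and call $U_t$ the \emph{threshold}.
Its density is $2$.

\paragraph{Rotation oracles.}
Our quantum algorithms work for all oracles.
To simulate a quantum policy, it suffices to run it on one convenient family.
On two qubits, let
\[
 J=|11\rangle\langle00|-|00\rangle\langle11|+|10\rangle\langle01|-|01\rangle\langle10|,
\]
so that $J^\dagger=-J$ and $J^2=-\mathrm{Id}$.
The \emph{rotation oracle} with mean $u\in I$ is $e^{\vartheta(u)J}$, where $\vartheta(u)=\arcsin\sqrt u$.
It maps $|00\rangle$ to $\sqrt{1-u}\,|00\rangle+\sqrt u\,|11\rangle$, so it is a Bernoulli reward oracle.
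On $I$ we have $\pi/6\le\vartheta\le\pi/3$ and $0<\vartheta'\le2/\sqrt3$.

\paragraph{Quantum subroutines.}
We use two known procedures.

\begin{lemma}[Quantum Monte Carlo {\cite[Theorem~2.3]{montanaro}}]\label{lem:qmc}
For $\epsilon,\delta\in(0,1/2]$, the procedure $\QMC(\cO_a,\epsilon,\delta)$ makes $O(\epsilon^{-1}\log(1/\delta))$ queries and returns a number within $\epsilon$ of $\mu(a)$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Phase gate; from {\cite[Theorem~14]{gaw}}]\label{lem:phase}
For $\lambda\in[0,1]$ and $\zeta\in(0,1/3)$, the one-qubit gate $\operatorname{diag}(1,e^{i\lambda\mu(a)})$, with ancillas starting and ending in $|0\rangle$, can be implemented to error $\zeta$ in norm using $O(\log(1/\zeta))$ queries to arm $a$.
\end{lemma}

The cited theorem takes a unitary that, on input $|x\rangle$, sets a flag qubit with probability $p(x)$.
It implements $|x\rangle\mapsto e^{ip(x)}|x\rangle$ to error $\zeta$ with $O(\log(1/\zeta))$ calls to this unitary and its inverse.
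We apply it with $x\in\{0,1\}$ and $p(x)=x\lambda\mu(a)$, by calling $\cO_a$ and then giving the flag amplitude $\sqrt{x\lambda y}$, where $y$ is the reward.
Both procedures control only Grover operators, which requires no controlled oracle calls~\cite[Remark~2.5]{lll}.

\section{Staged Policies}

This section shows that staged policies and uniform noise have the same power.

\begin{theorem}[Staged policies]\label{thm:staged}
For every class $\cF$ and every $T\ge2$,
\[
 \RS\le C\big(1+\RU\log^2T\big)
 \qquad\text{and}\qquad
 \RU\le C\,\RS\log^2T .
\]
The policy that attains the first bound uses the oracles only through $\QMC$.
\end{theorem}

\subsection{From Uniform Noise to Mean Estimation}

\begin{proof}[Proof of the first inequality]
We run a uniform-noise policy for $T$ virtual rounds.
When it plays $a$, draw $U$ uniformly from $I$.
For $j=1,\dots,j_0:=\lceil3\log_2T\rceil$, compute $\widehat\mu_j=\QMC(\cO_a,2^{-j},T^{-4})$, and stop as soon as $|\widehat\mu_j-U|>2^{-j}$ or $j=j_0$.
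Return the observation $(U,\one\{U\le\widehat\mu_j\})$.

We may regard all $j_0$ estimates as drawn in advance, independently of $U$.
Then call $j+1$ is made with probability at most $4\cdot2^{-j}$, and it costs $O(2^j\log T)$ queries.
Given the past, a virtual round therefore takes $O(\log^2T)$ real rounds in expectation, all on arm $a$.

The returned bit equals $\one\{U\le\mu(a)\}$ unless some estimate is inaccurate or $|\widehat\mu_{j_0}-U|\le2^{-j_0}$.
This has probability $O(T^{-3})$.
So the virtual run is within total variation $O(T^{-2})$ of a true run, and its expected regret is larger by at most $O(1/T)$.
The expected regret of the real rounds is at most $O(\log^2T)$ times the expected virtual regret.
Each virtual round takes at least one real round, and stopping after $T$ real rounds only lowers the regret.
\end{proof}

\subsection{Simulating One Stage}

Fix a stage and run it on the rotation oracle with mean $u$.
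Measurements made before its first query do not depend on $u$ and can be sampled directly, so we condition on them.
Its transcript is then the list of outcomes that follow its $N\le T$ queries.
Let $P_h(u)$ be the probability that this list begins with $h$.

For $0\le j\le j_\star:=\lceil\log_2T\rceil$, let $\cH_j$ be the set of transcripts truncated to at most $2^j$ outcomes, and let $n_j(u)=\E_u\min\{N,2^j\}$.
For a closed interval $I'\subseteq I$, write $\overline P_h$ and $\underline P_h$ for the maximum and minimum of $P_h$ on $I'$.

\begin{lemma}[Sensitivity of a stage]\label{lem:sensitivity}
If $u\in I'$ and $|I'|\le2^{-j}$, then $\sum_{h\in\cH_j}(\overline P_h-\underline P_h)\le3e^3|I'|\,\E_u[N]$.
\end{lemma}

\begin{proof}
Differentiate the vector $(P_h(v))_{h\in\cH_j}$ by the product rule.
There is one term for each unfinished prefix $g$ of length less than $2^j$, coming from the query that follows $g$.
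Let $\varrho$ be the unnormalized state after that query, so that $\operatorname{tr}\varrho=P_g(v)$.
The term is obtained by applying the later operations to $\pm\vartheta'(v)(J\varrho-\varrho J)$.
This Hermitian operator has trace norm at most $3P_g(v)$, and the later operations do not increase the trace norm.
Summing over $g$ gives
\[
 \sum_{h\in\cH_j}|P_h'(v)|\le3\sum_{t\le2^j}{\Pr}_v[N\ge t]=3n_j(v).
\]
Since $n_j=\sum_{h\in\cH_j}|h|P_h$, this also gives $|n_j'|\le3\cdot2^jn_j$.
Hence $n_j(v)\le e^3n_j(u)\le e^3\E_u[N]$ for $v\in I'$.
Integrating the display over $I'$ proves the lemma.
\end{proof}

\begin{lemma}[Coupling over all means]\label{lem:coupling}
There is a random function $v\mapsto H(v)$ on $I$ such that each $H(v)$ is distributed as the transcript of the stage at mean $v$, and, for every closed interval $I'\subseteq I$ and every $u\in I'$,
\[
 \Pr[H\text{ is not constant on }I']\le C|I'|\,\E_u[N]\log T.
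\]
\end{lemma}

\begin{proof}
Draw independent standard exponential variables $\xi_{j,h}$ for $0\le j\le j_\star$ and $h\in\cH_j$.
Let $H_{-1}(v)$ be empty.
Let $H_j(v)$ maximize $P_h(v)/\xi_{j,h}$ over the $h\in\cH_j$ that extend $H_{j-1}(v)$, with ties broken in a fixed order.
A finished transcript is its own only extension.
The maximizer is $h$ with probability proportional to $P_h(v)$, so $H=H_{j_\star}$ has the required law at every $v$.

Let $\cE_j$ be the event that $H_{j-1}$ is constant on $I'$ and $H_j$ is not.
Suppose first that $|I'|>2^{-j}$.
On $\cE_j$ the prefix $H_{j-1}(u)$ is unfinished, so
$\Pr[\cE_j]\le\Pr_u[N>2^{j-1}]\le2|I'|\,\E_u[N]$.

Now suppose that $|I'|\le2^{-j}$, and condition on $H_{j-1}(u)=g$.
Below, $h$ and $h'$ range over the extensions of $g$ in $\cH_j$.
The maximizer among them is $h$ throughout $I'$ if $\underline P_h/\xi_{j,h}>\overline P_{h'}/\xi_{j,h'}$ for all $h'\ne h$.
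These events are disjoint, and the one for $h$ has probability at least $\underline P_h/\sum_{h'}\overline P_{h'}$.
Since $\sum_{h'}\overline P_{h'}\ge P_g(u)$, we obtain
\[
 \Pr[\cE_j\mid H_{j-1}(u)=g]\le\frac{\sum_h(\overline P_h-\underline P_h)}{P_g(u)}.
\]
Averaging over $g$ cancels the denominator, and Lemma~\ref{lem:sensitivity} gives $\Pr[\cE_j]\le3e^3|I'|\,\E_u[N]$.
A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Completing the Equivalence}

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:staged}]
To simulate a stage on arm $a$, draw the function $H$ of Lemma~\ref{lem:coupling} and play $a$ repeatedly.
Let $u=\mu(a)$, and let $I_r$ be the closure of the set of means consistent with the first $r$ observations of this stage.
Then $u\in I_r$, the interval $I_r$ is independent of $H$, and
\[
 \E|I_r|\le2\int_0^{1/2}(1-2x)^r\,dx=\frac1{r+1}.
\]
Let $\tau$ be the first $r\ge1$ for which $H$ is constant on $I_r$, or $\infty$ if there is none.
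At time $\tau$ the learner knows $H(u)$.
It plays $a$ for $|H(u)|$ further rounds and moves to the next stage.
By Lemma~\ref{lem:coupling},
\[
 \E\big[\min\{\tau,T\}+|H(u)|\big]\le1+\sum_{r=1}^T\frac{C\,\E_u[N]\log T}{r+1}+\E_u[N]=O\big(\E_u[N]\log^2T\big).
\]

Give each stage its own exponential variables and thresholds, so that $H(u)$ and $\tau$ are defined even if the horizon ends first.
The successive transcripts $H(u)$ have exactly the law of the staged policy on the rotation oracles.
Their lengths sum to $T$, so the simulation prescribes an arm in all $T$ rounds.
The display holds conditionally on the earlier transcripts.
Multiplying it by $\Delta(a)$ and summing over the stages proves the inequality.
\end{proof}

\begin{remark}[A logarithm is necessary]
For $K$ unrelated arms under uniform noise, play the arm whose interval of consistent means has the largest upper endpoint.
Each play of an arm with gap $\Delta$ moves this endpoint below $\mu^\star$ with probability $2\Delta$, after which the arm is never played again.
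Hence $\RU\le K/2$ for all $T$, whereas $\RQ=\Theta(K\log(1+T/K))$ by~\cite{lll}.
\end{remark}

\section{General Quantum Policies}

We now allow the policy to keep an arbitrary quantum state across arms.

\begin{theorem}[General policies]\label{thm:general}
For every class $\cF$ and every $T\ge2$,
\[
 \RU\le C\log^2T\cdot\Big(1+\RQ\min\big\{\RQ,\sqrt D,T^{1/3}\big\}\Big).
\]
\end{theorem}

Section~\ref{sec:simulator} defines the simulator and relates its accuracy to the mistakes of a prediction rule.
Section~\ref{sec:guess} bounds these mistakes, and Section~\ref{sec:boost} amplifies the success probability.
Section~\ref{sec:complete} combines the three steps.

\subsection{The Simulator}\label{sec:simulator}

Fix a quantum policy with $N$ rounds and an integer $m\ge1$.
By adding outcomes that the policy ignores, we may assume that its initial state $\psi_0$ is pure and that each outcome has a single Kraus operator.
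Let $s_t\in\{\pm1\}$ indicate whether round $t$ applies the oracle or its inverse.

For real $x,y$, put $W_s(x+iy)=x\,\mathrm{Id}+syJ$.
The map $W_s$ is real-linear and multiplicative, and $W_s(z)$ is $|z|$ times a unitary.
With $z(u)=e^{i\vartheta(u)/m}$, query $t$ to the rotation oracles equals $W_{s_t}(z(\mu(a_t)))^m$.

A \emph{guessing rule} chooses a number $b\in I$ in each round, as a function of the current arm and the earlier arms and observations.
Given such a rule, the simulator stores a classical description of a unit vector $\psi$, initially $\psi_0$.
For $t=1,\dots,N$ it does the following.
\begin{enumerate}
\item Sample the outcome of the policy's next instrument on $\psi$, and replace $\psi$ by the resulting unit vector. This determines $a_t$ and $s_t$.
\item Repeat $m$ times: make a guess $b$, play $a_t$, observe $(U,\chi)$, compute
\begin{equation}\label{eq:zhat}
 \widehat z=z(b)+\tfrac12z'(U)\big(\chi-\one\{U\le b\}\big),
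\end{equation}
and replace $\psi$ by $W_{s_t}(\widehat z/|\widehat z|)\psi$.
\end{enumerate}
It then samples the final instrument.
Since $|z'|/2<1$, we always have $\widehat z\ne0$.

The simulator is a uniform-noise policy with $mN$ rounds.
One of its rounds is a \emph{mistake} if $\chi\ne\one\{U\le b\}$.
Let $M$ be the number of mistakes and $H$ the simulated transcript.
We write $\Pr_{\mathrm Q}$ for the law of the true transcript on the rotation oracles.

\begin{lemma}[Mistakes control the simulation]\label{lem:domination}
For every $\mu:\cA\to I$, every guessing rule and every set $\cE$ of transcripts,
\[
 {\Pr}_{\mathrm Q}[\cE]\le\E\Big[\Big(1+\frac1{3m^2}\Big)^M\one\{H\in\cE\}\Big].
\]
\end{lemma}

\begin{proof}
We first establish two properties of $\widehat z$.
For a fixed arm $a$ and guess $b$, equation~\eqref{eq:threshold} gives
\begin{equation}\label{eq:unbiased}
 \E[\widehat z]=z(b)+\int_b^{\mu(a)}z'(u)\,du=z(\mu(a)).
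\end{equation}
If the round is not a mistake, then $|\widehat z|=1$.
If it is, let $\sigma=\chi-\one\{U\le b\}\in\{\pm1\}$, $\alpha=(\vartheta(U)-\vartheta(b))/m$ and $\beta=\vartheta'(U)/(2m)$.
We have $\sigma=1$ exactly when $U>b$, so $\sigma\sin\alpha\ge0$.
Therefore
\begin{equation}\label{eq:modulus}
 |\widehat z|^2=|1+i\sigma\beta e^{i\alpha}|^2=1+\beta^2-2\sigma\beta\sin\alpha\le1+\frac1{3m^2}.
\end{equation}

Condition on the seed, and fix a transcript $h$.
It determines the arms, the signs, and Kraus operators $K_1,\dots,K_{N+1}$.
Together with the thresholds $\mathbf U=(U_1,\dots,U_{mN})$, it also determines all guesses and all values $\widehat z_1,\dots,\widehat z_{mN}$.
Define
\[
 \Psi_h(\mathbf U)=K_{N+1}\widehat W_NK_N\cdots\widehat W_1K_1\psi_0,
 \qquad
 \widehat W_t=\prod_{r=(t-1)m+1}^{tm}W_{s_t}(\widehat z_r).
\]
With $h$ fixed, $\widehat z_r$ depends only on $U_1,\dots,U_r$, and the $r$th guess does not depend on $U_r$.
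Integrate the independent thresholds from last to first, using~\eqref{eq:unbiased} and real-linearity.
Each $\widehat W_t$ becomes the true query, so $\|\E\Psi_h(\mathbf U)\|^2=\Pr_{\mathrm Q}[h]$.

On the other hand, the product of the simulator's outcome probabilities is
\[
 \Pr[H=h\mid\mathbf U]=\frac{\|\Psi_h(\mathbf U)\|^2}{\prod_r|\widehat z_r|^2}.
\]
By Jensen's inequality,
\[
 {\Pr}_{\mathrm Q}[h]\le\E\|\Psi_h(\mathbf U)\|^2=\E\Big[\one\{H=h\}\prod_r|\widehat z_r|^2\Big].
\]
Apply~\eqref{eq:modulus}, sum over $h\in\cE$, and average over the seed.
\end{proof}

\begin{remark}[Simulation without slowdown]
If $\cF$ is finite, take $m=1$ and guess a median of $f(a)$ over the functions $f\in\cF$ consistent with the observations.
Each mistake removes at least half of them, so $M\le\log_2|\cF|$.
Lemma~\ref{lem:domination} then gives $\Pr_{\mathrm Q}[\cE]\le|\cF|^{0.42}\Pr[H\in\cE]$ for all $\mu\in\cF$ and all $\cE$.
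\end{remark}

\subsection{Choosing the Guesses}\label{sec:guess}

For a function $g:\cA\to I$, let $M_g$ count the rounds of the simulator in which $\chi\ne\one\{U\le g(a)\}$.
Given a finite set $\cG$ of such functions, the \emph{weighted median rule} starts with unit weights and halves the weight of $g$ whenever $M_g$ increases.
It guesses a weighted median of the values $g(a)$.
This is the weighted majority algorithm~\cite{lw} for threshold predictions.
At a mistake, functions carrying at least half of the weight are wrong, so the total weight is multiplied by at most $3/4$.
Comparing the total with the weight of one function gives
\begin{equation}\label{eq:wm}
 (4/3)^M\le|\cG|\,2^{M_g}\qquad\text{for every }g\in\cG.
\end{equation}

\begin{lemma}[Success probability]\label{lem:success}
Fix $\mu,g:\cA\to I$ and $\Lambda,S\ge0$.
Suppose that the guessing rule always satisfies $(4/3)^M\le e^\Lambda2^{M_g}$, and that $\sum_{t\le N}|\mu(a_t)-g(a_t)|\le S$ for every transcript in $\cE$.
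Then
\[
 \Pr[H\in\cE]\ge{\Pr}_{\mathrm Q}[\cE]^2\exp\Big(-\frac{3\Lambda}{m^2}-\frac{13S}{m}\Big).
\]
\end{lemma}

\begin{proof}
The assumption on the rule implies $2M/3\le3\Lambda+2M_g$.
Put $\lambda=2/m^2$.
Lemma~\ref{lem:domination} and the Cauchy--Schwarz inequality give
\[
 {\Pr}_{\mathrm Q}[\cE]^2\le\Pr[H\in\cE]\cdot e^{3\Lambda/m^2}\,\E\big[e^{\lambda M_g}\one\{H\in\cE\}\big].
\]
A round on arm $a$ increases $M_g$ with conditional probability $2|\mu(a)-g(a)|$.
Let $V$ be the sum of these probabilities over all $mN$ rounds.
The usual exponential supermartingale gives $\E\exp(\lambda M_g-(e^\lambda-1)V)\le1$.
When $H\in\cE$ we have $V\le2mS$, and $e^\lambda-1\le3.2\lambda$ because $\lambda\le2$.
So the last expectation in the display is at most $e^{13S/m}$.
\end{proof}

\subsection{From Constant Probability to Expected Regret}\label{sec:boost}

A failed simulation may have linear regret, and the learner does not know $\mu^\star$.
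However, each observation with $\chi=1$ certifies that $\mu^\star\ge U$.
These certificates suffice to stop bad runs early.

\begin{lemma}[Amplification]\label{lem:boost}
Suppose that a uniform-noise policy satisfies $\Pr[\Reg(T)\le B]\ge1/6$ for every $\mu\in\cF$.
Then $\RU\le C(B+\log T)\log T$.
\end{lemma}

\begin{proof}
We first show that a successful run quickly certifies a value close to $\mu^\star$.
We then use this value to test the other runs.

\textbf{One run.}
The \emph{record} of a set of observations is the largest threshold with $\chi=1$, or $1/4$ if there is none.
It never exceeds $\mu^\star$.
Let $v_t$ be the record before round $t$, and let $g_t=\mu^\star-v_t$.
Let $\tau\le T$ be the largest $t\ge0$ with $\Reg(t)\le B$.
The event $\{t\le\tau\}$ is determined before $U_t$ is drawn.

Among the rounds $t\le\tau$, those with $g_t<1/T$ contribute at most $1$ to $\sum g_t$, and those with $g_t<4\Delta(a_t)$ contribute at most $4B$.
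In any other round, $U_t$ falls in $[\mu^\star-g_t/2,\mu^\star-g_t/4]$ with probability $g_t/2$.
In that case $\chi_t=1$ and $g_{t+1}\le g_t/2$.
Such a halving from a value at least $1/T$ occurs at most $\log_2T$ times.
Thus $\E\sum_{t\le\tau}g_t\le1+4B+2\log_2T$.
Also $\E\sum_{t\le\tau}\one\{\mu(a_t)<U_t\le\mu^\star\}\le2B$.

Set $B'=12(1+6B+2\log_2T)$, and call the run \emph{good} if
\[
 \sum_{t\le T}\big(g_t+\one\{\mu(a_t)<U_t\le\mu^\star\}\big)\le B'.
\]
Since $\Pr[\tau=T]\ge1/6$, Markov's inequality shows that the run is good with probability at least $1/12$.

\textbf{Several runs.}
Take $L=\lceil12\log T\rceil$ independent copies of the policy, and repeatedly sweep through them, giving each one round.
Let $w$ be the record of all earlier observations of all copies.
Call a round a \emph{miss} if $\chi=0$ and $U\le w$.
Discard a copy once it has more than $B'$ misses.
If no copy remains, play arbitrarily.

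Give each copy its own stream of thresholds, so that its full run is defined regardless of the schedule.
The probability that no copy is good is at most $(11/12)^L\le1/T$, and this event contributes at most $1$ to the expected regret.
A good copy is never discarded, because $w\le\mu^\star$.

The regret of a round is at most $(\mu^\star-w)+(w-\mu(a))_+$.
The second term is half the conditional probability of a miss.
Its expected sum over the rounds played by the copies is therefore at most $L(B'+1)/2$.
If some copy is good, then during sweep $t$ the first term is at most that copy's $g_t$.
A sweep has at most $L$ rounds, so the first terms sum to at most $LB'$.
The expected regret is thus $O(LB')$.
\end{proof}

\subsection{Completing the General Bound}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $R=\RQ+1$, and take a quantum policy with expected regret at most $R$ on every instance.
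We simulate its first $N\le T$ rounds.
Fix $\mu\in\cF$, and let $\cE$ be the set of transcripts with $\Reg(N)\le2R$, so that $\Pr_{\mathrm Q}[\cE]\ge1/2$.
Let $\Gamma=\{1/4+j/(2N):0\le j\le N\}$.
Each of the following choices satisfies the assumptions of Lemma~\ref{lem:success}, by~\eqref{eq:wm}.
\begin{enumerate}
\item Take $N=T$ and the weighted median rule over the constant functions with values in $\Gamma$.
Let $g$ be such a constant within $1/N$ of $\mu^\star$.
Then $|\mu(a)-g(a)|\le\Delta(a)+1/N$, so we may take $\Lambda=\log(T+1)$ and $S=2R+1$.
\item If $D<\infty$, take $N=T$ and the weighted median rule over the set $\cG$ that defines $D$.
Let $g\in\cG$ approximate $\mu$.
We may take $\Lambda=D$ and $S=1$.
\item Take $N=\lceil T^{2/3}\rceil$ and the rule over constants, but reset its weights at each of the $N$ simulated queries.
Let $g(a)$ be $\mu(a)$ rounded to $\Gamma$.
Multiplying~\eqref{eq:wm} over the queries shows that we may take $\Lambda=N\log(N+1)$ and $S=1$.
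\end{enumerate}
In each case, set $m=\lceil40(S+\sqrt\Lambda)\rceil$.
Neither $m$ nor the guessing rule depends on $\mu$, and $mN\ge T$.
Lemma~\ref{lem:success} gives $\Pr[H\in\cE]\ge\frac14e^{-3/1600-13/40}\ge\frac16$.
When $H\in\cE$, the first $T$ rounds of the simulator have regret at most $2mR$.

The best of the three choices has $m\le C\sqrt{\log T}\min\{R,\sqrt D,T^{1/3}\}$.
Lemma~\ref{lem:boost} with $B=2mR$ therefore gives $\RU\le C\log^2T\cdot R\min\{R,\sqrt D,T^{1/3}\}$.
The theorem follows because $R\le2\max\{1,\RQ\}$.
\end{proof}

\section{Separations}

We show that Theorem~\ref{thm:general} is tight, and then give a separation for linear bandits.
Both constructions use the same quantum procedure.

\subsection{Estimating a Sum with One Qubit}

\begin{lemma}[Sum estimation]\label{lem:sum}
Let $\Sigma$ be the sum of the means of $n$ arms, let $\eta>0$ and $\delta\in(0,1/2]$, and put $L=\log(2n(1+1/\eta)/\delta)$.
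With $O(n(1+1/\eta)L^3)$ queries, one can estimate $\Sigma$ to within $\eta$ with probability at least $1-\delta$.
Only one qubit is kept when the arm changes.
\end{lemma}

\begin{proof}
We maintain $\widehat\Sigma$ and $w$ with $|\Sigma-\widehat\Sigma|\le w$, starting from $\widehat\Sigma=0$ and $w=n$.
While $w>\eta$, prepare a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$.
Visit the arms in turn, and at arm $a$ apply the phase $\mu(a)/w$ through $\lceil1/w\rceil$ uses of Lemma~\ref{lem:phase}, discarding the ancillas.
Apply the known phase $-\widehat\Sigma/w$ and measure the Pauli operator $Y$.

With exact gates, the outcome has mean $\sin\phi$, where $\phi=(\Sigma-\widehat\Sigma)/w\in[-1,1]$.
Gates with error $\zeta=1/(100n\lceil1/\eta\rceil)$ change this mean by at most $1/50$.
By Hoeffding's inequality, $O(L)$ repetitions determine $\sin\phi$ to within $1/4$, except with probability $\delta/(CL)$.
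Since $\cos1>1/2$, this determines $\phi$ to within $1/2$.
We update $\widehat\Sigma$ and halve $w$.
There are $O(L)$ halvings, and each repetition makes $O(n(1+1/\eta)L)$ queries.
\end{proof}

\subsection{Tightness of the Simulation}

\begin{theorem}[Tightness]\label{thm:tight}
Let $T\ge2$ and $1\le\rho\le\min\{R,T^{1/3},T/R\}$.
There is a finite class with
\[
 D\le C\rho^2\log T,\qquad \RQ\le CR\log^4T,\qquad \RU\ge\rho R/16 .
\]
Consequently $\RS\ge c\rho R/\log^2T$.
\end{theorem}

Taking $\rho=\min\{R,\sqrt{D_0},T^{1/3},T/R\}$ gives Theorem~\ref{thm:i-tight}.

\begin{proof}
Set
\[
 r=2\lceil\rho\rceil,\qquad n=r^2,\qquad \ell=\lceil\log_2(8T)\rceil,\qquad
 \epsilon=\frac n{512T},\qquad \kappa=\frac{\rho R}{4T}.
\]
Then $\kappa\le1/4$, and $\epsilon\le\kappa/8$ because $n\le16\rho^2\le16\rho R$.
There are $\ell$ blocks of $n$ \emph{hint arms} $(i,j)$, and one \emph{target arm} for each string in $\{\pm1\}^\ell$.
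An instance consists of $s\in\{\pm1\}^\ell$ and signs $x_{ij}\in\{\pm1\}$ with $\sum_jx_{ij}=s_ir$ for every $i$.
Hint arm $(i,j)$ has mean $1/2+\epsilon x_{ij}$.
Target $s$ has mean $1/2+\kappa$, and the other targets have mean $1/2$.
There are at most $2^{\ell n}$ instances, which gives the bound on $D$.

\textbf{Quantum upper bound.}
The means in block $i$ sum to $n/2+s_i\epsilon r$.
Apply Lemma~\ref{lem:sum} to each block with $\eta=\epsilon r/2$ and $\delta=1/(\ell T)$.
This finds $s$ with probability at least $1-1/T$, and we play the target found in any remaining rounds.
Since $\rho^3\le T$, we have $n(1+1/\eta)=n+1024T/r=O(T/\rho)$.
The estimation therefore takes $O((T/\rho)\log^4T)$ rounds, each with gap at most $2\kappa$.
The expected regret is $O(R\log^4T)$.

\textbf{Classical lower bound.}
Draw $s$ uniformly, and then draw $x$ uniformly subject to the block sums.
Until it first plays target $s$, a policy behaves as it would if all targets had mean $1/2$.
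So it suffices to bound the probability that it plays $s$ in that modified problem.

An observation of a hint arm depends on $x$ only if $|U_t-1/2|\le\epsilon$.
The expected number of rounds with such a threshold is $4\epsilon T=n/128$.
With probability at least $7/8$, there are at most $n/16$ of them.
Fix the seed and any thresholds with this property.
The policy is now a decision tree that reads at most $n/16$ signs $x_{ij}$ and outputs the list of at most $T$ targets that it plays.

Compare the law of $x$ given $s$ with the reference law in which each block is uniform subject to having sum zero.
Suppose that $t\le n/16$ signs of a block have been read.
Under the reference law, a new sign of that block equals $+1$ with some probability $p\in[1/3,2/3]$.
Given $s$, this probability changes by $r/(2(n-t))\le2/(3r)$.
The Kullback--Leibler divergence of this step from the reference is at most $(2/(3r))^2/(p(1-p))\le2/n$.
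The total divergence is at most $1/8$, so by Pinsker's inequality the two laws of the list are within total variation $1/4$.

Under the reference law, the list contains an independent uniform $s$ with probability at most $T/2^\ell\le1/8$.
Hence the policy plays target $s$ with probability at most $1/8+1/4+1/8=1/2$.
Every other arm has gap at least $\kappa/2$, so $\RU\ge T\kappa/4=\rho R/16$.
The bound on $\RS$ follows from Theorem~\ref{thm:staged}.
\end{proof}

\subsection{A Separation for Linear Bandits}

For an integer $k$, let $n=k^4$, $\ell=k^{10}$ and $d=\ell n=k^{14}$.
Write the standard basis of $\mathbb R^d$ as $e_{ij}$ with $i\le\ell$ and $j\le n$.
The action set consists of these basis vectors and the vectors
\[
 x_s=\frac1{k\ell}\sum_{i,j}s_ie_{ij},\qquad s\in\{\pm1\}^\ell .
\]
Let $\cF_k$ be the class of all functions $x\mapsto1/2+x^\top\theta$, $\theta\in\mathbb R^d$, that map this action set into $I$.

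\begin{theorem}[Linear bandits]\label{thm:linear}
For all sufficiently large $k$, the class $\cF_k$ at horizon $T=k^{15}=d^{15/14}$ satisfies
\[
 \RQ\le Cd\log^3T,\qquad \RU\ge cT,\qquad \RS\ge cT/\log^2T .
\]
\end{theorem}

\begin{proof}
The best $x_s$ is determined by the signs of the block sums $\sum_j\theta_{ij}$.
A quantum policy estimates these sums with polylogarithmically many queries per coordinate.
A classical policy sees too few coordinates through the basis actions, and gains only $O(\ell^{-1/2})$ information per round from the other actions.

\textbf{Quantum upper bound.}
Apply Lemma~\ref{lem:sum} to the basis actions of each block, with $\eta=1$ and $\delta=1/(\ell T)$.
This takes $O(d\log^3T)$ rounds.
Let $\widehat s_i$ be the sign of the resulting estimate of $\sum_j\theta_{ij}$.
With probability at least $1-1/T$, a sign is wrong only if its block sum has absolute value at most $1$.
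In that case $x_{\widehat s}$ is within $2/k$ of the best $x_s$.
Now run the algorithm of~\cite[Theorem~4.1]{lll}, which has expected regret $O(K\log(1+T/K))$ on $K$ arms, on $x_{\widehat s}$ and the $d$ basis actions.
The total expected regret is $O(d\log^3T)+2T/k$, and $T/k=d$.

\textbf{The prior.}
Let $\nu$ be the standard Gaussian law conditioned on $[-1,1]$.
For $Z\in[-1,1]^d$, put $S_i=n^{-1/2}\sum_jZ_{ij}$ and $V=\ell^{-1}\sum_i|S_i|$.
Under $\nu^{\otimes d}$, the second moment of $S_i$ is a universal constant in $(0,1]$, and its fourth moment is at most $3$.
By H\"older's inequality, $c_0\le\E V\le1$ for a universal $c_0>0$.
Also $\operatorname{Var}V\le1/\ell$.

Draw $Z$ from $\nu^{\otimes d}$ conditioned on $V\le2$, an event of probability at least $1/2$, and set $\theta=Z/(8k)$.
Then $x_s^\top\theta=\sum_is_iS_i/(8\ell)$, so the instance belongs to $\cF_k$.
Moreover $\mu^\star\ge1/2+V/8$, and hence
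\begin{equation}\label{eq:optimum}
 \E\mu^\star\ge\frac12+\frac18\Big(c_0-\frac2{\sqrt\ell}\Big).
\end{equation}

Consider the first $\lfloor\gamma T\rfloor$ rounds of a uniform-noise policy, where $\gamma\in(0,1)$ is a small constant.
We strengthen the feedback by revealing $Z_{ij}$ whenever $e_{ij}$ is played and $|U_t-1/2|\le1/(8k)$.
This condition on the threshold has probability $1/(2k)$.
In all other rounds on basis actions, the bit is a function of the threshold alone.
Let $\mathbb P$ be the joint law of $Z$ and the history.

\textbf{Information from the actions $x_s$.}
Given the history, the unrevealed coordinates of $Z$ are standard Gaussian conditioned on a convex set.
Indeed, the cube and $\{V\le2\}$ are convex, and each bit adds a half-space.
By the Brascamp--Lieb inequality~\cite{bl}, under such a law a linear function has variance at most the squared norm of its coefficient vector.
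So $\mu(x_s)$ has posterior variance at most $1/\ell$.

Suppose that the threshold is at distance $y$ from the posterior mean of $\mu(x_s)$.
By Chebyshev's inequality, one value of the bit has probability at most $1/(\ell y^2)$.
The binary entropy of $p$ is $O(p^{2/3})$.
Averaging over the threshold, the conditional entropy of the bit is therefore at most
\[
 C\int_0^\infty\min\{1,(\ell y^2)^{-2/3}\}\,dy=O(\ell^{-1/2}).
\]

Define a reference law $\mathbb P_0$ as follows.
Draw $Z$ from $\nu^{\otimes d}$, and answer the basis actions truthfully.
For an action $x_s$, draw the bit from its $\mathbb P$-conditional law given the history and the threshold, without looking at $Z$.
Where that law is undefined, use a fair coin.
Under $\mathbb P$ the bit is determined by $Z$ and the threshold, so its term in the chain rule is its conditional entropy.
Since $T/\sqrt\ell=\ell$,
\begin{equation}\label{eq:kl}
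 \mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\log2+C\gamma\ell .
\end{equation}
Under $\mathbb P_0$, given the history, the unrevealed coordinates are independent with law $\nu$.

\textbf{Reward under the reference law.}
Fix a round $t\le\gamma T$.
Let $X=\sum_is_iS_i$ if this round plays $x_s$, and let $X=0$ otherwise.
Let $A_i$ be the part of $S_i$ revealed before the round, and put $\lambda=\sqrt\gamma$.
As $\nu$ is symmetric and supported on $[-1,1]$,
\begin{equation}\label{eq:unrevealed}
 \E_0[e^{\lambda X}\mid\text{history before round }t]\le\exp\Big(\lambda\sum_i|A_i|+\frac{\gamma\ell}2\Big).
\end{equation}
Revealing a new coordinate multiplies the conditional expectation of $\prod_i\cosh(A_i/\lambda)$ by at most $\cosh(1/\sqrt{\gamma n})$.
This is at most $1+1/(\gamma n)$ once $\gamma n\ge1$.
Each round reveals a coordinate with probability at most $1/(2k)$, and $T=k\ell n$.
Hence
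\[
 \E_0\exp\Big(\frac1\lambda\sum_i|A_i|\Big)\le2^\ell\,\E_0\prod_i\cosh(A_i/\lambda)\le2^\ell\exp\Big(\frac{\gamma T}{2k\gamma n}\Big)\le e^{2\ell}.
\]
Jensen's inequality for the power $\gamma$ gives $\E_0\exp(\lambda\sum_i|A_i|)\le e^{2\gamma\ell}$.
With~\eqref{eq:unrevealed}, we get $\log\E_0e^{\lambda X}\le3\gamma\ell$.

\textbf{Completing the lower bound.}
The Donsker--Varadhan inequality and~\eqref{eq:kl} give, for large $k$,
\[
 \E X\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\E_0e^{\lambda X}}\lambda\le C\sqrt\gamma\,\ell .
\]
The action in round $t$ has mean at most $1/2+X/(8\ell)+1/(8k)$.
By~\eqref{eq:optimum}, its expected gap is at least $(c_0-C\sqrt\gamma-2/\sqrt\ell-1/k)/8$.
This is at least $c_0/16$ if $\gamma$ is a small enough constant and $k$ is large.
Summing over $t\le\gamma T$ gives $\RU\ge cT$, and Theorem~\ref{thm:staged} gives the bound on $\RS$.
\end{proof}

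\section{Conclusion}

Up to logarithmic factors, quantum mean estimation has the same effect on a bandit problem as making its noise uniform.
This already accounts for every class with polylogarithmic quantum regret.
Keeping quantum memory across arms can reduce the regret by a further factor of order $\min\{\RQ,\sqrt D,T^{1/3}\}$ and by no more, and one qubit attains this factor.

Some questions remain.
We have not optimized the logarithmic factors, and we do not treat means near $0$ or $1$, where the rotation angle is no longer Lipschitz in the mean.
Our simulators store the quantum state explicitly, so they do not rule out an advantage in running time.
For linear bandits in dimension $d$ with bounded means, we have $D=\widetilde O(d)$, so memory gains at most a factor $\widetilde O(\sqrt d)$, while Theorem~\ref{thm:linear} attains $\widetilde\Omega(d^{1/14})$.
The correct exponent is open.

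\end{document}
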